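\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Observer design from a single direction output\\
when the velocity bias has unknown nonlinear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
An object moves in a compact subset of $\rr^n\setminus\{0\}$. Its direction is measured, and its velocity is known up to a bias. The bias is produced by an unknown Lipschitz control-affine system whose state stays in a compact set of dimension $m$. It may be chaotic and may depend on the position. We prove that an arbitrarily small quasi-periodic input with $m+1$ basic frequencies allows one causal observer to recover position and bias for all such systems. With exact measurements, the time-averaged error decays like a power of time. No input generated by an autonomous system of dimension $m$ has this property. We also determine the number of pure sinusoids needed when the unknown displacement is the output of an autonomous system of dimension $m$. It is exactly $2m+1$, and in this case both the input and the observer are explicit.
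\end{abstract}

\section{Introduction}

A bearing carries no information on range, so localisation from one bearing rests on comparing a known motion with an unknown one. The outcome is well understood when the unknown motion obeys a known linear model. Globally convergent filters for a constant velocity bias were designed by Batista, Silvestre and Oliveira \cite{Batista} and by Le~Bras, Hamel, Mahony and Samson \cite{LeBras}. The latter authors also observe that a constant input leaves the position undetermined, whereas a circular one determines it. Hamel and Samson \cite[Lemma 2.10]{HamelSamson} show that a persistently exciting bearing suffices for every known observable linear model with real spectrum, and that it can fail for an oscillator. In target motion analysis, the criteria of \cite{Nardone,Fogel} for polynomial trajectories led to the rule that the sensor must have a motion of higher order than the target. See \cite{Zhang} for a recent account, and for ways around the rule that use additional visual measurements.

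Real currents and real targets seldom come with a model. Without one, the available guarantees are error bounds that scale with the speed of the target \cite{Deghat}, or probabilistic error bounds from Gaussian process regression \cite{GP}. Learned estimators have been evaluated in simulation \cite{LSTM}. The theory of universal inputs \cite{Sussmann,SontagWang} requires analytic dynamics and provides neither an observer nor a bound on the complexity of the input. The classical count of exciting frequencies \cite{BoydSastry} concerns finitely many unknown parameters.

This paper shows that the rule of higher order has an exact counterpart for unknown nonlinear dynamics, with order meaning the dimension of the state. There are two results.
\begin{itemize}
\item For motions that remain bounded and away from the origin, the least order of an open-loop input that makes every bias of order $m$ recoverable is $m+1$ (Theorem~\ref{th:main}). The bias is only assumed to come from a Lipschitz control-affine system with a compact state set. Its equations, its Lipschitz constants and its size are unknown.
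\item If the input must be a sum of sinusoids, and the unknown displacement is autonomous of order $m\geq1$, the least number of sinusoids is $2m+1$ (Theorem~\ref{th:sin}).
\end{itemize}
In both cases the manoeuvre is fixed in advance and can be arbitrarily gentle, however agile the unknown motion is. Convergence holds in time average. Lemma~\ref{lem:obs} shows that a vanishing bound on the instantaneous error cannot hold uniformly. We know of no earlier convergent bearing-only observer for these classes.

Several ideas are borrowed. The comparison of metric entropies behind the first result follows Kolmogorov's treatment of Vitushkin's theorem on superpositions \cite{KT}. The first observer is a version of the halving algorithm \cite{Littlestone}. The second uses a continuous form of the multiplicative update for online set cover \cite{Alon}. The number $2m+1$ comes from counting pairs of states, as in \cite{Takens,Sauer,Sontag}, although here it counts frequencies and nothing is assumed to be generic.

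Section~\ref{sec:prelim} defines the class of biases and gives the obstructions to observability. Section~\ref{sec:observer} contains the observers and the two theorems. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes. Technical lemmas are proved in the Appendix.

\section{Problem description}\label{sec:prelim}

Let $n\geq2$. For $t\geq0$ we study the model of \cite{LeBras},
\begin{equation}\label{eq:sys}
\dot x=v+a,\qquad y=\frac{x}{|x|}\in S^{n-1},
\end{equation}
with a known, bounded and continuous input $v$ and an unknown bias $a(t)$. A motion is \emph{admissible} if $0<\inf|x|\leq\sup|x|<\infty$. We write $\pi_y=I-yy^\top$ and $\tor=\rr/\zz$, and $e_1,\ldots,e_n$ is the canonical basis. An observer is a causal map from $(v,y)$ to $(\hat x,\hat a)$. Its mean errors are
\[
\mathcal E_x(T)=\frac1T\int_0^T|\hat x-x|\dd t,\quad
\mathcal E_a(T)=\frac1T\int_0^T|\hat a-a|\dd t .
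\]
Measurements are exact unless stated otherwise.

\begin{definition}\label{def:order}
Let $m\geq0$ be an integer. A signal $a$ has \emph{order $m$} if
\begin{equation}\label{eq:gen}
a=h(\xi),\qquad \dot\xi=g(\xi)+G(\xi)v,\qquad \xi(t)\in\Xi,
\end{equation}
where $h,g,G$ are Lipschitz and $\Xi$ is a compact subset of a Euclidean space that can be covered by $O(\epsilon^{-m})$ balls of radius $\epsilon$ as $\epsilon\to0$. It is \emph{autonomous of order $m$} if this holds with $G=0$.
\end{definition}

Thus ``order $m$'' means order at most $m$. Any compact subset of $\rr^m$, or of an $m$-dimensional submanifold, can serve as $\Xi$. A Lipschitz function of a linear flow on $\tor^m$ is autonomous of order $m$.

We grade the generators \eqref{eq:gen} by an integer $L\geq1$. Let $\mathcal M_L$ be the set of \emph{models} $\mu=(\Xi,F)$ with the following two properties. The compact set $\Xi\subset[-L,L]^L$ is covered by at most $L\epsilon^{-m}$ balls of radius $\epsilon$ for each $\epsilon\in(0,1]$. The map $F=(h,g,G)$ is defined on $\rr^L$, bounded by $L$ and $L$-Lipschitz.

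An \emph{$\epsilon$-trajectory} of $\mu$ on an interval is an absolutely continuous curve $(x,\xi)$ such that, almost everywhere,
\begin{gather*}
1/L\leq|x|\leq L,\qquad \dist(\xi,\Xi)\leq\epsilon,\\
|\dot x-v-h(\xi)|\leq\epsilon,\qquad |\dot\xi-g(\xi)-G(\xi)v|\leq\epsilon .
\end{gather*}
A motion is of \emph{class $L$} if it comes from a $0$-trajectory on $[0,\infty)$ of a model in $\mathcal M_L$. An admissible motion whose bias has order $m$ is of class $L$ for all large $L$. To see this, extend $h,g,G$ to bounded Lipschitz maps and append zero coordinates to $\xi$.

The letter $C$ denotes constants that may depend on $n$, $m$, $L$ and the fixed data of the input, but not on the model, the time horizon or the resolution parameters.

\subsection{Observability analysis}

We begin with what cannot be done. A sinusoid is a signal $A\cos\nu t+B\sin\nu t$ with $A,B\in\rr^n$.

\begin{lemma}\label{lem:obs}
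\begin{enumerate}
\item If $v$ is autonomous of order $m$, there are admissible motions $x$ and $x'=2x$ whose biases are autonomous of order $m$.
\item If $v=\dot p$, with $p$ a sum of at most $2m$ sinusoids, there are admissible motions $x$ and $x'=2x$ such that $x-p$, $x'-p$ and both biases are autonomous of order $m$.
\item Let $m\geq1$, and let $v$ be Lipschitz with a bounded primitive $p$. There is $L$ such that, for every $T\geq1$, two motions of class $L$ have the same output on $[0,\infty)$ and satisfy $|x(T)-x'(T)|\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Take $a=a'=-v$ and $x=e_1$.

2) Write $p=p_1+p_2$, with at most $m$ sinusoids in each term. Take $x=c+p_1+p_2/2$, with $c$ constant and $|c|$ large. Then $x-p=c-p_2/2$ and $2x-p=2c+p_1$.

3) Take $x=c+p$ with $|x|\geq1$, so that $a=0$. Let $\sigma$ be smooth and supported in $(-1,1)$, with $0\leq\sigma\leq\sigma(0)=1$. Put $x'(t)=(1+\sigma(t-T))x(t)$. Its bias $\dot\sigma(t-T)x+\sigma(t-T)v$ is Lipschitz in time and vanishes for $|t-T|\geq1$. It is therefore a Lipschitz function of $\xi=\tanh(t-T)\in[-1,1]$, with bounds independent of $T$, and $\dot\xi=1-\xi^2$.
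\end{proof}

In cases 1) and 2) the outputs coincide, so no observer achieves $\mathcal E_x(T)\to0$ for both motions. Case 3) explains the use of mean errors. Two motions may separate briefly at any date without any effect on the output. What an input can do is make such dates rare.

\begin{definition}\label{def:pe}
Let $0<\epsilon\leq\delta\leq1/2$, with $1/\epsilon$ an integer. The \emph{sampling times} are the multiples $t\geq1$ of $\epsilon$. Such a time is \emph{ambiguous} for $\mu,\mu'\in\mathcal M_L$ if these models have $\epsilon$-trajectories on $[t-1,t]$ such that
\begin{equation}\label{eq:amb}
\Big|\frac{x}{|x|}-\frac{x'}{|x'|}\Big|\leq2\epsilon^2
\end{equation}
on the whole interval and $|x(t)-x'(t)|>\delta$. The input is \emph{$(L,\delta,\epsilon,N)$-exciting} if $|v|\leq L$ and, for each pair $\mu,\mu'\in\mathcal M_L$, at most $\delta N$ of any $N$ consecutive sampling times are ambiguous.
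\end{definition}

The excitation condition of \cite{LeBras} bears on the output. This one bears on the input alone, so it can be secured before the motion takes place.

\section{Observer design}\label{sec:observer}

\subsection{Bias of order $m$}

At a given resolution, finitely many models represent all of $\mathcal M_L$.

\begin{lemma}\label{lem:net}
For $0<\epsilon\leq1/2$ there is a finite set $\mathcal F_{L,\epsilon}\subset\mathcal M_L$ with
\begin{equation}\label{eq:entropy}
\log|\mathcal F_{L,\epsilon}|\leq C\epsilon^{-m}\log(1/\epsilon)
\end{equation}
and the following property. Each $\mu\in\mathcal M_L$ has a representative $\mu^\star\in\mathcal F_{L,\epsilon}$ such that, for any input with $|v|\leq L$, every $\epsilon/2$-trajectory of $\mu$ is an $\epsilon$-trajectory of $\mu^\star$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

The observer with parameters $(L,\epsilon)$ starts at an integer time $t_0\geq1$ with the list $\mathcal L=\mathcal F_{L,\epsilon}$. At each sampling time $t\geq t_0$ it performs two operations.
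\begin{itemize}
\item It permanently deletes from $\mathcal L$ every model that has no $\epsilon$-trajectory on $[t-1,t]$ whose direction stays within $\epsilon^2$ of the measured one.
\item It selects one such trajectory $x_\mu$ for each remaining model, and sets
\begin{equation}\label{eq:obs1}
\hat x(t)=\frac1{|\mathcal L|}\sum_{\mu\in\mathcal L}x_\mu(t).
\end{equation}
\end{itemize}
The estimate is held until the next sampling time. It is set to zero if the list is empty.

\begin{lemma}\label{lem:halving}
Let $v$ be $(L,\delta,\epsilon,N)$-exciting, let the motion be of class $L$, and let the error on the measured direction be at most $\epsilon^2$. Then, for all $T\geq0$,
\[
\int_{t_0}^{t_0+T}|\hat x-x|\dd t\leq C(\delta T+N\epsilon^{-m}).
\]
\end{lemma}
\begin{proof}
Let $\mu_0$ be the true model. Its representative is never deleted. If $\mu$ remains at time $t$ and $|x_\mu(t)-x(t)|>\delta$, then $t$ is ambiguous for $\mu_0,\mu$. Hence
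\[
|\hat x(t)-x(t)|\leq\delta+2Lf(t),
\]
where $f(t)$ is the fraction of the remaining models $\mu$ for which $t$ is ambiguous for $\mu_0,\mu$.

The list only shrinks. The sampling times in $[t_0,t_0+T]$ at which $2^i\leq|\mathcal L|<2^{i+1}$ after deletion are therefore consecutive. Let $M_i$ be their number. Fewer than $2^{i+1}$ models occur at these times, and each has at most $\delta(M_i+N)$ ambiguous times among them. The sum of $f$ over these times is thus at most $2\delta(M_i+N)$. Summing over $i$ gives
\[
\epsilon\sum_t f(t)\leq2\delta(T+\epsilon)+2\epsilon N\big(1+\log_2|\mathcal F_{L,\epsilon}|\big).
\]
Holding the estimate adds at most $2L\epsilon\leq2L\delta$ to the error. The claim follows from \eqref{eq:entropy}.
\end{proof}

Two further lemmas are needed. The first removes the knowledge of $L$ and the residual error by restarting the observer.

\begin{lemma}\label{lem:restart}
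Let $E_j$ be a nondecreasing sequence of positive integers, and consider sets of bounded motions indexed by $L$. Suppose that for every large $L$ and every $j\geq j(L)$ there is an observer with bounded output which, started at any integer $t_0\geq1$, satisfies
\begin{equation}\label{eq:stage}
\int_{t_0}^{t_0+T}|\hat x-x|\dd t\leq C(L)\,(2^{-j}T+E_j)
\end{equation}
for all $T\geq0$ and all motions in the $L$-th set. Put $t_j=4^jE_j$. Then a single observer gives
\[
\mathcal E_x(T)=O(j2^{-j}),\qquad t_j\leq T\leq t_{j+1},
\]
for every motion that belongs to the $L$-th set for all large $L$. If $a$ is Lipschitz in time, it also gives $\mathcal E_a(T)=O(j2^{-j/2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:restart}.
\end{proof}

The second lemma is the central step. Fix a smoothness index $s\in\{1,2,\ldots,\infty\}$ and any nominal input $V_0\in C^1(\tor^{m+1},\rr^n)$, for instance a constant. Set $s_j=\min(s,j)$ and consider inputs
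\begin{equation}\label{eq:input}
v(t)=(V_0+W)(t\alpha,t),\qquad \alpha=\big(2^{k/(m+1)}\big)_{k=1}^m .
\end{equation}

\begin{lemma}\label{lem:input}
There are $W\in C^1(\tor^{m+1},\rr^n)$, integers $B,C_1$ depending only on $m$, and integers $N_j,\,1/\epsilon_j\leq2^{Bjs_j}$, such that \eqref{eq:input} is $(L,C_12^{-j},\epsilon_j,N_j)$-exciting for every large $L$ and every $j\geq j(L)$.

The probing signal $t\mapsto W(t\alpha,t)$ is of class $C^s$. For any finite $k\leq s$, this signal, its primitive and its first $k$ derivatives can be made uniformly as small as desired.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:input}.
\end{proof}

The proof draws $W$ at random. A pair of models can only maintain an ambiguity by anticipating the fine structure of the input. A function on $\tor^{m+1}$ has more fine structure than \eqref{eq:entropy} allows a pair of models to store.

\begin{theorem}\label{th:main}
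Let $m\geq0$, and let $v$ be the input of Lemma~\ref{lem:input}, which is autonomous of order $m+1$. There is one observer such that, for every admissible motion whose bias has order $m$,
\[
\mathcal E_x(T)+\mathcal E_a(T)=
\begin{cases}
O(T^{-\gamma}),& s<\infty,\\
O(e^{-\gamma\sqrt{\log T}}),& s=\infty.
\end{cases}
\]
The exponent $\gamma>0$ depends only on $m$ and $s$. The implied constant depends on the motion.

Conversely, if $v$ is autonomous of order $m$, no observer achieves $\mathcal E_x(T)\to0$ for all admissible motions whose bias has order $m$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:halving} and~\ref{lem:input}, the observer \eqref{eq:obs1} with parameters $(L,\epsilon_j)$ satisfies \eqref{eq:stage} for motions of class $L$, with $E_j=2^{(m+1)Bjs_j}$. A bias of order $m$ is Lipschitz in time, so both conclusions of Lemma~\ref{lem:restart} apply. The inequality $T\leq t_{j+1}$ gives $\log T=O(js_j)$, which is $O(j)$ for finite $s$ and $O(j^2)$ for $s=\infty$. This yields the two rates. The converse is Lemma~\ref{lem:obs}.1).
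\end{proof}

\subsection{Sinusoidal inputs}

The preceding input is obtained at random, and the list of models is exponentially long. When the unknown motion does not react to the input, both features can be avoided at the price of about twice as many frequencies.

Let $m\geq1$ and $d=2m+1$. Identify the plane spanned by $e_1,e_2$ with $\cc$. Take any $\nu>0$ and any \emph{distinct} positive numbers $\rho_1,\ldots,\rho_d$, and set
\begin{equation}\label{eq:sin}
v=\dot p,\quad p(t)=\sum_{k=1}^d\rho_ke^{\ii\nu_kt},\quad \nu_k=2^{(k-1)/d}\nu .
\end{equation}
The unknown is now the displacement $q=x-p$, so that $a=\dot q$ almost everywhere. In target tracking, $q$ is the position of the target and $-p$ that of the sensor. Put $K=d^2-d+1$.

\begin{lemma}\label{lem:lines}
There are $\tau_0,C>0$, depending only on \eqref{eq:sin}, with the following property. Let $0<\tau\leq\tau_0$ and $\kappa>0$, and let $\Gamma_0,\ldots,\Gamma_{K-1}$ be affine lines in $\rr^n$. In any interval of length $T$, the times $t$ such that
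\[
\dist\big(p(t-r\tau),\Gamma_r\big)\leq\kappa,\qquad 0\leq r<K,
\]
have measure at most $C\big((\kappa\tau^{1-K})^{d-1/2}\,T+1\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lines}.
\end{proof}

Choose $L$ and $0<\delta\leq\min(\tau_0,1/K)$, and set $\tau=\delta/L^2$ and $\epsilon=\delta^{4Kd}$. A \emph{candidate} is a tuple $\zeta=(\zeta_0,\ldots,\zeta_{K-1})$ of points of $(\epsilon/\sqrt n)\zz^n$ with $|\zeta_r|\leq L+1$ and $|\zeta_r-\zeta_0|\leq K\delta$. It is a guess for $(q(t-r\tau))_r$. The number of candidates is $M\leq C\epsilon^{-nK}$. Let $\chi_\zeta(t)=1$ if
\begin{equation}\label{eq:chi}
\big|\pi_{y(t-r\tau)}\big(p(t-r\tau)+\zeta_r\big)\big|\leq2\epsilon,\qquad0\leq r<K,
\end{equation}
and $\chi_\zeta(t)=0$ otherwise. The observer carries one weight per candidate, starts at $t_0\geq1$ from $\lambda_\zeta(t_0)=1/M$, and reads
\begin{equation}\label{eq:obs2}
\begin{aligned}
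\dot\lambda_\zeta&=\chi_\zeta\lambda_\zeta\,(1-S)_+,\qquad S=\sum_\zeta\chi_\zeta\lambda_\zeta,\\
\hat x&=p+\frac1S\sum_\zeta\chi_\zeta\lambda_\zeta\,\zeta_0 .
\end{aligned}
\end{equation}
Here $(\cdot)_+$ is the positive part, and $\hat x=p$ if $S=0$.

\begin{theorem}\label{th:sin}
Apply the input \eqref{eq:sin}. Let $q=h(\xi)$ with $\dot\xi=g(\xi)$ and $\xi(t)\in\Xi$, for some model in $\mathcal M_L$. Suppose the measured direction is a measurable unit vector $y$ with $|\pi_yx|\leq\epsilon$. Then \eqref{eq:obs2} satisfies, for all $T\geq0$,
\begin{equation}\label{eq:sinbound}
\int_{t_0}^{t_0+T}|\hat x-x|\dd t\leq C(\delta T+\epsilon^{-d}).
\end{equation}
With exact measurements and restarts, one observer gives $\mathcal E_x(T)=O(T^{-\gamma})$, with $\gamma=\gamma(m)>0$, whenever $q$ is autonomous of order $m$ and $x$ does not vanish. The same holds for $\mathcal E_a$ if $a$ is Lipschitz in time.

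If $p$ is instead any sum of at most $2m$ sinusoids, no observer achieves $\mathcal E_x(T)\to0$ for all such $q$.
\end{theorem}
\begin{proof}
\emph{True candidates.} The tuple $(q(t-r\tau))_r$ is a $C$-Lipschitz function of $\xi(t)\in\Xi$, and $|q(t-r\tau)-q(t)|\leq(K-1)\delta$. Hence there is a set $\mathcal T$ of at most $C\epsilon^{-m}$ candidates such that, for each $t\geq1$, some $\zeta^\star(t)\in\mathcal T$ satisfies $|\zeta^\star_r(t)-q(t-r\tau)|\leq\epsilon$ for all $r$. This candidate passes the test \eqref{eq:chi} at time $t$.

\emph{Total weight.} The weights are nondecreasing, and $\lambda_\zeta$ grows only when $\lambda_\zeta\leq S<1$. Thus $\lambda_\zeta\leq1$, and integrating $\dot\lambda_\zeta/\lambda_\zeta$ gives $\int_{t_0}^\infty\chi_\zeta(1-S)_+\leq\log M$. Summing over $\mathcal T$,
\[
\int_{t_0}^\infty(1-S)_+\dd t\leq\Lambda:=|\mathcal T|\log M .
\]
So $S<1/2$ on a set of measure at most $2\Lambda$. Moreover $\sum_\zeta\dot\lambda_\zeta=S(1-S)_+\leq(1-S)_+$, whence $\sum_\zeta\lambda_\zeta(\infty)\leq1+\Lambda$.

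\emph{Distant pairs.} Call $\zeta,\zeta'$ distant if $|\zeta_0-\zeta'_0|\geq(2K+1)\delta$. Then $|\zeta_r-\zeta'_r|\geq\delta$ for all $r$. If both pass \eqref{eq:chi} at time $t$, then
\[
\big|(p(t-r\tau)+\zeta_r)\wedge(p(t-r\tau)+\zeta'_r)\big|\leq C\epsilon .
\]
Therefore $p(t-r\tau)$ lies within $C\epsilon/\delta$ of the line through $-\zeta_r$ and $-\zeta'_r$. Apply Lemma~\ref{lem:lines}, and note that
\[
(\epsilon\delta^{-K})^{d-1/2}\leq\epsilon^{2m+1/2}\delta^{-Kd}=\epsilon^{2m+1/4}.
\]
For every distant pair this gives
\begin{equation}\label{eq:pair}
\int_{t_0}^{t_0+T}\chi_\zeta\chi_{\zeta'}\dd t\leq C(\epsilon^{2m+1/4}T+1).
\end{equation}

\emph{Conclusion.} The error is always at most $C$. When $S\geq1/2$,
\[
|\hat x-x|\leq C\delta+C\sum\lambda_\zeta(\infty)\chi_\zeta\chi_{\zeta'},
\]
the sum being over distant pairs with $\zeta'\in\mathcal T$. By \eqref{eq:pair}, the left side of \eqref{eq:sinbound} is at most
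\[
C\delta T+C\Lambda+C(1+\Lambda)|\mathcal T|\,(\epsilon^{2m+1/4}T+1).
\]
Now $(1+\Lambda)|\mathcal T|\leq C\epsilon^{-2m}\log(1/\epsilon)$ and $\epsilon^{1/4}\log(1/\epsilon)\leq C\delta$. This proves \eqref{eq:sinbound}. The rates follow from Lemma~\ref{lem:restart} with $\delta=2^{-j}$ and $E_j=2^{4Kd^2j}$. The last claim is Lemma~\ref{lem:obs}.2).
\end{proof}

\section{Examples}\label{sec:examples}

\emph{A circular motion.} Take $x=p+3e_3$ with $p=(\cos\frac t2,\sin\frac t2,0)^\top$, a constant bias $a_0$, and $v=\dot p-a_0$, as in the simulation of \cite{LeBras}. The output is persistently exciting in the sense of that paper. However, $2x$ has the same input and output, with the bias $a_0+\dot p$ of order one. Persistent excitation of the bearing is therefore insufficient as soon as $m\geq1$. After a rescaling of time, Theorem~\ref{th:main} shows that an arbitrarily small perturbation of this input, with one more basic frequency, handles all admissible motions with a bias of order one.

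\emph{An unknown current.} Let $a=h(x)$ be a steady, locally Lipschitz flow field. Taking $\xi=x$ shows that the bias has order $n$ along any admissible motion. In space, four basic frequencies then suffice to recover the position and the current along the path, without a map. If the field is also modulated by two tides of unknown periods, six suffice. A Lipschitz position feedback used to keep the motion admissible can be absorbed in $h$ at no cost.

\emph{A chaotic target.} Let the position of a target be an unknown Lipschitz function of the state of a Lorenz system with unknown positive parameters. It is autonomous of order three. Provided there is no collision, Theorem~\ref{th:sin} locates it with a planar manoeuvre made of seven sinusoids, however small and slow.

\section{Concluding remarks}\label{sec:conclusions}

For bounded motions and convergence in time average, the manoeuvre needed for localisation from one bearing is governed by the dimension of the unknown dynamics, and not by their speed or amplitude. One additional dimension is necessary and sufficient. Pure sinusoids are less efficient, because the true target and a false one can each imitate half of them.

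The two thresholds are exact, but the exponents $\gamma$ are small and have not been optimised. The observer \eqref{eq:obs1} establishes what is possible and is not a practical algorithm. The size of \eqref{eq:obs2} is polynomial in $1/\delta$, with a high degree. Natural next questions are the optimal rates, and whether an observer of polynomial size exists at the threshold $m+1$.

\appendix
\setcounter{section}{0}

We use one external result, due to Perron \cite[Ch.~II]{Schmidt}. If $1,\alpha_1,\ldots,\alpha_l$ is a basis of a real number field of degree $l+1\geq2$, there is $c>0$ such that
\begin{equation}\label{eq:perron}
\dist(k\alpha,\zz^l)\geq c\,k^{-1/l}\qquad\text{for all integers }k\geq1 .
\end{equation}
This applies to $\alpha_i=2^{i/(l+1)}$.

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let $\kappa=1/(2(L+1)(2L+1))$. Tile $\rr^L$ and the space of values of $F$ by cubes of diameter $\kappa\epsilon$. The record of a model consists of two lists. The first gives the cubes that meet $\Xi$. The second gives, for each cube within distance $\epsilon$ of those, the tile containing the value of $F$ at its centre.

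A record has at most $C\epsilon^{-m}$ entries, each with at most $\epsilon^{-C}$ possible values. Choosing one model for each record that occurs gives \eqref{eq:entropy}.

Suppose $\mu$ and $\mu^\star$ have the same record. Then $\Xi$ and $\Xi^\star$ are within Hausdorff distance $\kappa\epsilon$, and $|F-F^\star|\leq(2L+1)\kappa\epsilon$ on the $\epsilon$-neighbourhood of $\Xi$. Passing from $\mu$ to $\mu^\star$ therefore increases each of the three residuals of an $\epsilon/2$-trajectory by at most $(L+1)(2L+1)\kappa\epsilon=\epsilon/2$.

\subsection{Proof of Lemma~\ref{lem:restart}}\label{app:restart}

Choose $L_j\to\infty$ so slowly that $j\geq j(L_j)$ and $C(L_j)\leq j$ for all large $j$. For these $j$, run the observer indexed by $(L_j,j)$ on $[t_j,t_{j+1})$. Output zero before the first such stage.

For a given motion, \eqref{eq:stage} holds at all but finitely many stages, and the others contribute a constant. Let $t_j\leq T\leq t_{j+1}$ and $T_i=\min(T,t_{i+1})$. For $i\leq j$ we have $T_i\leq4^{i+1-j}T$ and $1\leq E_i\leq4^{-j}T$. Hence
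\[
\int_0^T|\hat x-x|\dd t\leq O(1)+j\sum_{i\leq j}(2^{-i}T_i+E_i),
\]
which is $O(j2^{-j}T)$.

At stage $i$, put $\sigma=2^{-i/2}$ and
\[
\hat a(t)=\frac1\sigma\Big(\hat x(t)-\hat x(t-\sigma)-\int_{t-\sigma}^tv\Big).
\]
If $a$ is Lipschitz, then
\[
|\hat a-a|(t)\leq O(\sigma)+\frac{|\hat x-x|(t)+|\hat x-x|(t-\sigma)}{\sigma}.
\]
By the first part, the integral of this over $[t_i,T_i]$ is $O(i2^{-i/2}T_i)$. The sum over $i\leq j$ is $O(j2^{-j/2}T)$.

\subsection{Proof of Lemma~\ref{lem:input}}\label{app:input}

\emph{Step 1: a random input.} For each $j\geq j_0\geq2$, set $\delta=2^{-j}$ and
\begin{gather*}
K=\delta^{-2},\qquad \tau=\delta^{4m+4},\qquad \ell=\tau^{s_j},\\
b=\delta^2\ell,\qquad \epsilon=\delta^4\ell .
\end{gather*}
These symbols are local to this proof. Note that $\epsilon\leq\ell\leq\tau$, that $K\tau\leq\delta^2$, and that $\log(1/\epsilon)\leq Cj^2$.

Partition $\tor^m$ into $\ell^{-m}$ cubes $Q$ of side $\ell$. The \emph{core} of $Q$ consists of its points at distance at least $\delta\ell$ from its boundary. Let $\psi_Q$ be smooth with values in $[0,1]$, supported in the interior of $Q$, equal to one on the core, and with gradient at most $C/(\delta\ell)$. For $m=0$ there is a single cube, equal to its core, and $\psi_Q=1$.

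Fix a smooth $\beta$ supported in $(0,1)$, with $\int_0^{1/2}\beta=1$ and $\int_0^1\beta=0$. For $\phi\in\tor^m$ and $0\leq t<1$, define
\[
W_j(\phi+t\alpha,t)=b\sum_Q\sum_{i=0}^{1/\tau-1}\psi_Q(\phi)\,\beta(t/\tau-i)\,U^j_{Q,i},
\]
where the letters $U^j_{Q,i}$ are independent and uniform on $\{0,e_1,e_2\}$. Let $W=\sum_{j\geq j_0}W_j$.

Each $W_j$ is smooth on $\tor^{m+1}$, with $C^1$ norm at most $C\delta$. The $k$-th derivative of $W_j(t\alpha,t)$ is at most $C_kb\tau^{-k}\leq C_k\delta^2$ for $k\leq s_j$, and its integral between consecutive integers is zero. The regularity and smallness claims thus hold for every realisation, once $j_0$ is large.

Write $v_\phi(t)=(V_0+W)(\phi+t\alpha,t)$, so that $v(k+t)=v_{k\alpha}(t)$ for integers $k$. The functions $v_\phi$ are bounded, and Lipschitz in $\phi$, uniformly over all realisations. Fix $L$ larger than this bound. From now on $j$ is large in terms of $L$.

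\emph{Step 2: a cell is rarely bad.} Divide $[0,1]$ into intervals $I$ of length $K\tau$, each made of $K$ slots of length $\tau$. A \emph{cell} is a pair $(Q,I)$. There are $J=\ell^{-m}/(K\tau)$ cells, and each carries a word of $K$ letters of scale $j$.

Fix $\mu,\mu'\in\mathcal M_L$. Call a cell \emph{bad} if there are $\phi$ in the core of $Q$, and $\epsilon$-trajectories of $\mu,\mu'$ on $I$ for the input $v_\phi$, that satisfy \eqref{eq:amb} and $|x-x'|\geq\delta/2$ throughout $I$. By the Arzel\`a--Ascoli theorem this is a closed event in the product space of the letters. Condition on all scales other than $j$. Whether a cell is bad then depends only on its own word, so these events are independent.

For each bad word of a given cell, choose a witness $(\phi,x,\xi,x',\xi')$. Label the word by the cube, in a fixed tiling of diameter $\epsilon$, that contains $\phi$ together with the values of $x,\xi,x',\xi'$ at the start of $I$. There are at most $\epsilon^{-C}$ labels. We claim that three bad words with the same label cannot agree before some slot $[\theta,\theta+\tau]$ and carry three different letters in that slot.

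Suppose they do. Use plain symbols for the witness of the word with letter $0$, and bars for that of the word with letter $u\in\{e_1,e_2\}$. The inputs differ by $O(\epsilon)$ on the part of $I$ before $\theta$. On the slot,
\[
\bar v-v=b\,\beta\big((t-\theta)/\tau\big)u+O(\epsilon).
\]
By Gronwall's inequality, barred and plain states differ by $O(\epsilon+b\tau)$ up to time $\theta+\tau$.

Let $D(x)=\pi_{x/|x|}/|x|$ be the Jacobian of $x\mapsto x/|x|$. It is bounded and Lipschitz on $\{1/L\leq|x|\leq L\}$. The difference $\Delta=x/|x|-x'/|x'|$ satisfies
\[
\dot\Delta=D(x)\big(v+h(\xi)\big)-D(x')\big(v+h'(\xi')\big)+O(\epsilon),
\]
where $h,h'$ are the output maps of $\mu,\mu'$. The same holds with bars. Put $D_0=D(x(\theta))-D(x'(\theta))$. Since $x$ and $x'$ move by $O(\tau)$ during the slot, subtraction gives
\[
\dot{\bar\Delta}-\dot\Delta=b\,\beta\big((t-\theta)/\tau\big)D_0u+O(\epsilon+b\tau).
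\]
Integrate over the first half of the slot and use $|\Delta|,|\bar\Delta|\leq2\epsilon^2$. This yields
\[
|D_0u|\leq C\Big(\frac{\epsilon^2}{b\tau}+\frac\epsilon b+\tau\Big)\leq C\delta^2 .
\]
On the other hand, at time $\theta$ and with $y=x/|x|$, \eqref{eq:amb} gives
\[
D_0=\Big(\frac1{|x|}-\frac1{|x'|}\Big)\pi_y+O(\epsilon^2)
\]
and $\big||x|-|x'|\big|\geq\delta/2-2L\epsilon^2\geq\delta/4$. Hence $|\pi_yu|\leq C\delta$. This holds for $u=e_1$ and $u=e_2$ with the same $y$, which contradicts $|\pi_ye_1|^2+|\pi_ye_2|^2\geq1$. The claim is proved.

For each label, a prefix of a bad word thus has at most two continuations by one letter. So each label is carried by at most $2^K$ bad words, and a cell is bad with probability at most
\[
\epsilon^{-C}(2/3)^K\leq(3/4)^K .
\]

\emph{Step 3: all models at once.} By independence, the probability that more than $\delta J$ cells are bad for $\mu,\mu'$ is at most
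\[
2^J(3/4)^{K\delta J}\leq e^{-K\delta J/4}=\exp\big(-\delta^{-3}\epsilon^{-m}/4\big).
\]
By \eqref{eq:entropy}, the number of pairs in $\mathcal F_{L,\epsilon}$ is at most $\exp(Cj^2\epsilon^{-m})$. The probability that one of these pairs has more than $\delta J$ bad cells is therefore at most $\exp(-\delta^{-3}/8)$. The bound is uniform in the other scales, so it also holds without conditioning.

It is summable in $j$, and there are countably many $L$. By the Borel--Cantelli lemma, almost every realisation has the following property: for all large $L$ and all $j\geq j(L)$, every pair in $\mathcal F_{L,\epsilon}$ has at most $\delta J$ bad cells. Fix such a realisation.

\emph{Step 4: from cells to times.} Let $R=(\delta\ell)^{-m}$, $\epsilon_j=\epsilon/2$ and $N_j=R/\epsilon_j$. The required bounds hold with $B=(m+1)(4m+9)$.

Consider the points $k\alpha\in\tor^m$ for $R+2$ consecutive integers $k$. By \eqref{eq:perron}, a cube of side $\delta\ell$ contains at most $C_0=C_0(m)$ of them. For $m=0$ take $C_0=3$. So each $Q$ contains at most $C_0\ell^mR$ of these points, and at most $2mC_0\delta R$ of them lie outside the cores.

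Now take $\mu,\mu'\in\mathcal M_L$ and $N_j$ consecutive sampling times of step $\epsilon_j$. To each such time $t$, attach the last interval $k+I$, with $k\in\nn$, that ends at or before $t$. The integers $k$ range over at most $R+2$ consecutive values, and each interval is attached to at most $K\tau/\epsilon_j$ times.

Suppose $t$ is ambiguous for $\mu,\mu'$ with parameters $(\delta,\epsilon_j)$. Since $k+I\subset[t-2K\tau,t]$, the two trajectories satisfy $|x-x'|\geq\delta-CK\tau\geq\delta/2$ on $k+I$. By Lemma~\ref{lem:net} they are $\epsilon$-trajectories of the representatives of $\mu,\mu'$ in $\mathcal F_{L,\epsilon}$. So either $k\alpha$ lies outside the cores, or it lies in the core of a cube $Q$ such that $(Q,I)$ is bad for these representatives. The number of ambiguous times is thus at most
\[
\frac{2mC_0\delta R+\delta J\cdot C_0\ell^mR\cdot K\tau}{\epsilon_j}=(2m+1)C_0\,\delta N_j .
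\]
Raising the threshold from $\delta$ to $C_1\delta$ only removes ambiguous times. The lemma follows with any integer $C_1\geq(2m+1)C_0$.

\subsection{Proof of Lemma~\ref{lem:lines}}\label{app:lines}

Put $\eta=\kappa\tau^{1-K}$. We may assume $\eta\leq1$. Let $Z$ be the torus $\{z\in\cc^d:|z_k|=\rho_k\}$, let $z(t)=(\rho_ke^{\ii\nu_kt})_k$, and let $P_z(\theta)=\sum_kz_ke^{\ii\nu_k\theta}$. Since $p(t+\theta)=P_{z(t)}(\theta)$, we must bound the time spent by $z(t)$ in the compact set
\[
\Sigma=\{z\in Z:\ \dist(P_z(-r\tau),\Gamma_r)\leq\kappa,\ 0\leq r<K\}.
\]

\emph{Step 1: an area inequality.} For $u,w\in\cc^d$, let $H(u,w)=(wu^*-uw^*)/(2\ii)$. This Hermitian matrix is real-bilinear and alternating in $(u,w)$, and
\begin{equation}\label{eq:H}
\im\big(\overline{P_u(\theta)}P_w(\theta)\big)=\sum_{k,l}H_{kl}\,e^{\ii(\nu_k-\nu_l)\theta}.
\end{equation}
Set $[H]=|\tr H|+\sum_{k\neq l}|H_{kl}|$. We claim that every triangle with vertices $z,z',z''\in Z$, of area $A$ in $\cc^d=\rr^{2d}$, satisfies
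\begin{equation}\label{eq:area}
A\leq C\,[H(z'-z,z''-z)].
\end{equation}

If $(u,w)$ is an orthonormal basis of the real plane parallel to the triangle, then $H(z'-z,z''-z)=\pm2AH(u,w)$. If \eqref{eq:area} fails, there is therefore a sequence of nondegenerate triangles whose planes converge to a plane $\Pi$, with $[H(u,w)]=0$ for every basis $(u,w)$ of $\Pi$.

This matrix $H$ is nonzero, because $wu^*=uw^*$ would make $w$ a real multiple of $u$. It is diagonal, traceless and of rank at most two. So it has exactly two nonzero entries, $H_{kk}=-H_{ll}$, where $k,l$ do not depend on the basis. In particular $u_k,u_l\neq0$. The equation $H_{kl}=0$ reads $w_k/u_k=\overline{w_l/u_l}$. Calling this number $\omega$, we obtain
\[
H_{kk}=|u_k|^2\im\omega,\qquad H_{ll}=-|u_l|^2\im\omega .
\]
Thus $|u_k|=|u_l|\neq0$ for every nonzero $u\in\Pi$.

Project the triangles of the sequence onto the $k$-th and onto the $l$-th complex coordinate. The ratios of corresponding sides of the two projections tend to one. So does the ratio of their areas, since $|H_{kk}|=|H_{ll}|\neq0$. The circumradius of a triangle is the product of its sides divided by four times its area, so the ratio of the circumradii tends to one. But these circumradii are $\rho_k\neq\rho_l$. This proves \eqref{eq:area}.

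\emph{Step 2: covering $\Sigma$.} Let $z,z',z''\in\Sigma$ span a triangle of area $A$ and longest side $D$. The images of the vertices under $z\mapsto P_z(-r\tau)$ are within $\kappa$ of a line and within $CD$ of each other. Hence \eqref{eq:H}, with $u=z'-z$ and $w=z''-z$, is $O(\kappa D)$ at the $K$ points $\theta=-r\tau$.

The $\nu_k$ are rationally independent, so the $K$ frequencies $0$ and $\nu_k-\nu_l$, $k\neq l$, are distinct. For $\tau\leq\tau_0$ with $\tau_0$ small, the nodes of the associated Vandermonde matrix are at least $\tau/C$ apart. Its inverse then has norm at most $C\tau^{1-K}$. Consequently $[H]\leq C\eta D$, and \eqref{eq:area} gives $A\leq C\eta D$.

We may assume that $\Sigma$ has at least two points. Choose $z,z'\in\Sigma$ at maximal distance $D$. Every $z''\in\Sigma$ is then within $2A/D\leq C\eta$ of the line through $z$ and $z'$. Since $Z$ lies on a sphere, the circumradius of any triangle in $Z$ is at most $C$. Therefore
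\[
|z''-z|\,|z''-z'|\leq CA/D\leq C\eta ,
\]
and $z''$ is within $C\sqrt\eta$ of $z$ or of $z'$. It follows that $\Sigma$ is covered by $C\eta^{-1/2}$ balls of radius $\eta$.

\emph{Step 3: time spent in a ball.} Write $t=(2\pi/\nu)(k+\sigma)$, with $k$ an integer and $0\leq\sigma<1$. If $z(t)$ lies in a given ball of radius $\eta$, its first coordinate confines $\sigma$ to a set of measure at most $C\eta$. For fixed $\sigma$, the other coordinates and \eqref{eq:perron} with $l=d-1$ force two possible values of $k$ to differ by at least $\eta^{1-d}/C$.

In an interval of length $T$, the time spent in the ball is thus at most $C(\eta^dT+\eta)$. Multiplying by $C\eta^{-1/2}$ completes the proof.

\end{document}
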